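\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\mT}{^{\mathrm T}}
\newcommand{\rF}{_{\mathrm F}}
\newcommand{\rr}{_{\mathrm r}}
\newcommand{\rp}{_{\mathrm p}}
\newcommand{\un}{u_{\mathrm n}}
\newcommand{\wdd}{w_{\mathrm d}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sym}{\operatorname{sym}}
\newtheorem{theo}{Theorem}
\theoremstyle{definition}
\newtheorem{assump}{Assumption}
\newtheorem{defin}{Definition}
\newtheorem{rem}{Remark}
\allowdisplaybreaks

\begin{document}
\title{\LARGE\bf Safety-Critical Adaptive Control with\\ Near-Minimal Worst-Case Weight Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper develops a model reference adaptive controller that enforces a prescribed performance bound and limits the total variation of its weight estimates independently of that bound. The uncertainty is matched and linear in $s$ known basis functions, with time-varying weights whose magnitude and rate bounds are unknown. The control effectiveness matrix is unknown and constant, with positive-definite symmetric part. The state is measured exactly, and the error starts in a bounded tube on which the nominal closed loop satisfies a barrier inequality. Without projection or excitation, the controller keeps the error in the tube, and the long-run mean speed of the estimates is at most $\sqrt{s}\,\wdd+O(a)$. Here $\wdd$ bounds the rate of the ideal weights and $a\in(0,1]$ is a free design constant. No safe update law for the same control structure can guarantee a factor smaller than $\sqrt{s}$. In an exactly solvable example, the barrier gradient law instead has a mean speed that is unbounded as the performance bound is tightened.
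\end{abstract}

\section{Introduction}
A safety-critical adaptive controller has to keep the system state near a reference trajectory while the uncertainty is still being learned. Set-theoretic model reference adaptive control does so by raising the adaptation rate as the error approaches a prescribed bound \cite{set}. Arabi, Garg, and Panagou \cite{agp} extended this approach to nonlinear systems with nonlinear reference models. Their main theorem gives boundedness and safety under time-varying weights. It uses a diagonal control effectiveness matrix and a projection set that must contain the ideal weights. It gives no bound on the motion of the estimates that is uniform in the performance bound. This motion matters because oscillating estimates are a well-known cost of fast adaptation.

Later designs address input constraints \cite{ghosh,chatt} and filter the reference command \cite{auten}. Funnel control \cite{irs,bir} and related model-free barrier methods \cite{lanza} enforce error bounds for systems of known relative degree by high-gain feedback. They need no uncertainty bounds and estimate no weights. Oscillations of the estimates are reduced by closed-loop reference models \cite{gibson}, which give $\mathcal L_2$ bounds on parameter rates, and by frequency-limited error dynamics \cite{freq}. The error bounds of these last two methods depend on the size of the uncertainty.

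The closest results on the path length of estimates come from convex body chasing \cite{fl,sellke}, which was brought to adaptive control in \cite{ho}. For discrete-time linear systems whose parameters vary in a known polytope, \cite{yu} bounds this length by the number of parameters times the variation of the true parameters, plus a constant. That method stores the past data and gives a state bound that depends on the uncertainty. A factor linear in the dimension is unavoidable for general chasing \cite{chris}, while the square root is the optimal order in the nested case, which corresponds to constant parameters \cite{nested}. To our knowledge, no earlier update law enforces a prescribed error bound under drifting weights of unknown size with a variation bound that is independent of the error bound.

Our contribution is such a law, together with a matching lower bound. We keep the system class and the control structure of \cite{agp}, under the regularity conditions of Section \ref{sec:prob}, and replace the update law. Theorem \ref{th1} proves boundedness and safety without a projection set, for any constant control effectiveness matrix with positive-definite symmetric part, and for any bounded tube on which the nominal closed loop satisfies a barrier inequality. It also bounds the total variation of the estimates on every horizon, independently of the tube and the basis functions. With $s$ basis functions and weight rate bound $\wdd$, the resulting bound on the mean speed can be made arbitrarily close to $\sqrt s\,\wdd$. Theorem \ref{th2} shows that the factor $\sqrt s$ is optimal in the worst case. Our benchmark is the rate of the ideal weights rather than their variation, so there is no conflict with \cite{chris}. Section \ref{sec:ex} shows that, for a constant performance bound $\epsilon\le1/2$, the law of \cite{agp} can have mean speed above $\wdd/(2\epsilon)$ for any adaptation rate.

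The design draws on known ideas. Riccati-based estimation of a state augmented with its parameters is due to Kalman filtering \cite{kb} and, in worst-case form, to \cite{dpb,pb}. Regression on the inverse input gain is the input error method \cite{sb}. The auxiliary error system is a closed-loop reference model \cite{gibson}, and a gain that grows near the boundary is the principle of \cite{irs,set}. The lower bound adapts the coordinate-by-coordinate adversary of \cite{fl}. The new steps are the sharp variation estimate and a safety argument that preserves it when the input gain is unknown.

\section{Mathematical Preliminaries}
We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\|\cdot\|\rF$ for the Frobenius norm, and $\sym(B)\triangleq(B+B\mT)/2$. The extreme eigenvalues of a symmetric matrix are $\lambda_{\min}$ and $\lambda_{\max}$, and $\nabla$ is the gradient with respect to the error $e$. Solutions are understood in the sense of Carath\'eodory, and differential relations hold almost everywhere.

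For $P>0$ and matrices $B,Y$ of suitable sizes, factoring through $P^{1/2}$ gives
\begin{align}
\|B\mT Y\|\rF^2&\le\|B\mT PB\|\,\tr(Y\mT P^{-1}Y),\label{cs1}\\
\|B\mT PY\|^2&\le\|B\mT PB\|\,\|Y\mT PY\|.\label{cs2}
\end{align}
If a symmetric matrix $B(t)$ is absolutely continuous, then so is $\lambda_{\max}(B)$, and its derivative is $y\mT\dot By$ for a corresponding unit eigenvector $y$.

\begin{defin}
Let $\mathrm{Var}_T(\hat W)$ be the total variation of a matrix signal $\hat W$ on $[0,T]$ in the Frobenius norm. It equals $\int_0^T\|\dot{\hat W}\|\rF\,dt$ when $\hat W$ is absolutely continuous. The \emph{mean speed} of $\hat W$ is
\[
\mathcal V(\hat W)\triangleq\limsup_{T\to\infty}\ \mathrm{Var}_T(\hat W)/T .
\]
\end{defin}

\section{Problem Formulation}\label{sec:prob}
As in \cite{agp}, the uncertain system and the reference model are
\begin{align}
\dot x&=F(x)+D\Lambda u+D\delta(t,x),& x(0)&=x_0,\label{sys}\\
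\dot x\rr&=F\rr(x\rr,c(t)),& x\rr(0)&=x_{\mathrm r0}.\label{ref}
\end{align}
The state $x\in\IR^n$ is measured, $u\in\IR^m$ is the input, and $c$ is a bounded measurable command. The maps $F,F\rr$ and the matrix $D\in\IR^{n\times m}$ are known, while $\Lambda$ and $\delta$ are not. A nominal control law $\un(x,x\rr,c)$ is given. We take $F$, $F\rr$, and $\un$ to be locally Lipschitz and $x\rr$ to be bounded.

Let $S_s\subset\IR^n$ be the safe set and $e\triangleq x-x\rr$. Let $\epsilon$ be a bounded function with $0<\epsilon(t)\le\mathrm{dist}(x\rr(t),\IR^n\setminus S_s)$. Then $\|e(t)\|<\epsilon(t)$ implies $x(t)\in S_s$.

\begin{assump}\label{a1}
We have $\delta(t,x)=W\rp\mT(t)\sigma\rp(x)$, where $\sigma\rp:\IR^n\to\IR^s$ is known and locally Lipschitz, and the unknown $W\rp(t)\in\IR^{s\times m}$ is bounded and Lipschitz.
\end{assump}

\begin{assump}\label{a2}
The matrix $D$ has full column rank, and the constant matrix $\Lambda$ satisfies $\sym(\Lambda)>0$.
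\end{assump}

\begin{rem}
The rank condition loses no generality for $D\neq0$. Write $D=D_1U$, where $D_1$ has full column rank and $UU\mT=I$, and put $u=U\mT u_1$. The data $(D,\Lambda,\delta,\un)$ become $(D_1,U\Lambda U\mT,U\delta,U\un)$, and $\sym(U\Lambda U\mT)>0$.
\end{rem}

Set $p\triangleq s+m$, $M\triangleq\Lambda^{-1}$, and $\mu\triangleq\lambda_{\min}(\sym(M))$. Since $\sym(M)=M\sym(\Lambda)M\mT$, we have $\mu>0$. Define the ideal weights and the regressor by
\[
W\triangleq[MW\rp\mT,\ -M]\mT\in\IR^{p\times m},\qquad
\sigma\triangleq[\sigma\rp\mT,\ \un\mT]\mT .
\]
Then $\|W\|\rF\le w$ and $\|\dot W\|\rF\le\wdd$ for some unknown $w,\wdd$, and only the first $s$ rows of $W$ vary. The error obeys
\begin{equation}\label{err}
\dot e=g(t,e)+D\eta,\qquad\eta\triangleq\Lambda(u+W\mT\sigma),
\end{equation}
with $e(0)=e_0$, where $g(t,e)\triangleq F(x)-F\rr(x\rr,c)+D\un$ is the known nominal error vector field.

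\begin{assump}\label{a3}
There are a relatively open set $\mathcal T\subset[0,\infty)\times\IR^n$, on which $\|e\|<\epsilon(t)$, and a known function $h(t,e)$ that is continuously differentiable on the closure of $\mathcal T$. The function $h$ is positive on $\mathcal T$ and zero on its relative boundary. On $\mathcal T$, the gradient $\nabla h$ is bounded and Lipschitz in $(t,e)$, and
\begin{equation}\label{bar}
\partial_th+\nabla h\mT g\ge-\alpha h+\beta
\end{equation}
for some constants $\alpha,\beta\ge0$.
\end{assump}

\begin{rem}\label{rsource}
In \cite{agp}, a function $V$ satisfies $k_1\|e\|^2\le V(e)\le k_2\|e\|^2$ and $\nabla V\mT g\le-k_0\|e\|^2$, and $\dot\epsilon\ge-\alpha\epsilon/2$ with $\alpha=k_0/k_2$. When $\nabla V$ is Lipschitz and $\dot\epsilon$ is continuous, these conditions imply Assumption \ref{a3} with $h=k_1\epsilon^2-V$ and $\mathcal T=\{\|e\|<\epsilon,\ h>0\}$, because
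\[
\partial_th+\nabla h\mT g\ge-\alpha h+k_1\epsilon(2\dot\epsilon+\alpha\epsilon).
\]
A constant $\epsilon$ gives $\beta>0$. Assumption \ref{a3} itself does not require nominal stability.
\end{rem}

\begin{rem}
We require $(0,e_0)\in\mathcal T$. Theorem 1 of \cite{agp} is stated for $\|e_0\|<\epsilon(0)$, but its proof uses $h(0,e_0)>0$, and the weaker condition is insufficient. For example, take $x\rr\equiv0$, $\un=0$, a constant $\epsilon$, $D=[0,0,1]\mT$, and the exponentially stable field $F(x)=[-x_1+4x_2,-x_2,-x_3]\mT$. From $e_0=[0,0.9\epsilon,0]\mT$, every input gives $e_1(1)=3.6\epsilon\exp(-1)>\epsilon$.
\end{rem}

We use the control law of \cite{agp},
\begin{equation}\label{u}
u=-\hat W\mT\sigma,\qquad\hat W(t)\in\IR^{p\times m}.
\end{equation}
The objective is to update $\hat W$ so that $(t,e(t))\in\mathcal T$ for all $t\ge0$, with $\mathcal V(\hat W)$ as small as possible.

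\section{Adaptive Control Architecture with Performance and Variation Guarantees}
We first obtain a linear measurement of $W$ without differentiating the state. Let
\begin{equation}\label{z}
\begin{split}
\dot{\bar e}&=g(t,e)+e-\bar e,\qquad\bar e(0)=e_0,\\
z&\triangleq(D\mT D)^{-1}D\mT(e-\bar e).
\end{split}
\end{equation}
By \eqref{err}, $e-\bar e=Dz$, $\dot z=-z+\eta$, and $z(0)=0$.

Split the identity matrix as $I_{p+1}=[\iota,J_1,J_2]$, with $1$, $s$, and $m$ columns, and put $J\triangleq[J_1,J_2]$. Define
\[
X\triangleq\begin{bmatrix}(Mz)\mT\\W\end{bmatrix},\quad
A\triangleq\begin{bmatrix}-1&\sigma\mT\\0&0\end{bmatrix},\quad
\phi\triangleq\iota+J_2z .
\]
The matrix $A$ and the vector $\phi$ are known. Since $J_2\mT X=-M\mT$, the unknown $X$ satisfies
\begin{equation}\label{X}
\dot X=AX+\iota u\mT+J_1\dot W_1,\qquad X\mT\phi=0,
\end{equation}
where $W_1$ consists of the first $s$ rows of $W$.

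Let $\hat X\in\IR^{(p+1)\times m}$ be an estimate of $X$, and define
\begin{gather*}
\hat\xi\triangleq\hat X\mT\iota,\qquad\hat W\triangleq J\mT\hat X,\qquad\hat M\triangleq-\hat X\mT J_2,\\
\Sigma\triangleq\sym(\hat M),\qquad\nu\triangleq\hat X\mT\phi=\hat\xi-\hat Mz .
\end{gather*}
For a design constant $a\in(0,1]$, the update law is
\begin{align}
\dot{\hat X}&=-\iota\hat\xi\mT-P\big(\kappa^3\phi\nu\mT+a^2J\hat W+a^2J_2\Sigma^{-1}\big),\label{Xh}\\
\dot P&=AP+PA\mT+a^5P+J_1J_1\mT\nonumber\\
&\quad-P\big(\kappa^3\phi\phi\mT+a^2JJ\mT\big)P,\label{P}\\
\kappa&=1+h(t,e)^{-5},\label{kap}
\end{align}
with $P(0)=a^3I_{p+1}$ and $\hat X(0)=J\hat W_0$. Any $\hat W_0$ with $\Sigma(0)>0$ is allowed, such as the nominal value $[0,-I_m]\mT$. In \eqref{Xh}, the term in $\hat W$ replaces projection, and the term in $\Sigma^{-1}$ keeps $\hat M$ invertible.

Put $\tilde X\triangleq\hat X-X$ and $\tilde W\triangleq\hat W-W$. By \eqref{u}, $A\hat X+\iota u\mT=-\iota\hat\xi\mT$. Together with \eqref{X}, this gives $\nu=\tilde X\mT\phi$ and the estimation error dynamics
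\begin{equation}\label{Xt}
\begin{split}
\dot{\tilde X}={}&A\tilde X-J_1\dot W_1\\
&-P\big(\kappa^3\phi\nu\mT+a^2J\hat W+a^2J_2\Sigma^{-1}\big).
\end{split}
\end{equation}
The main result is stated in terms of
\begin{gather*}
\Psi_0\triangleq a^{-3}\|\tilde W(0)\|\rF^2,\qquad\ell\triangleq\wdd^2+a^2(w^2+2m),\\
\bar\Psi\triangleq\max\{\Psi_0,\ a^{-5}\ell\},\\
L(T)\triangleq\Psi_0+\int_0^T\|\dot W\|\rF^2\,dt+a^2(w^2+2m)T .
\end{gather*}
The controller uses none of these quantities. They do not depend on $\epsilon$, $h$, $\sigma$, or the reference model.

\begin{theo}\label{th1}
Let \eqref{sys} and \eqref{ref} satisfy the standing conditions of Section \ref{sec:prob} and Assumptions \ref{a1}--\ref{a3}. Apply the controller \eqref{u}, \eqref{z}, \eqref{Xh}--\eqref{kap} with $a\in(0,1]$ and $\Sigma(0)>0$. If $(0,e_0)\in\mathcal T$, then the closed loop has a unique solution on $[0,\infty)$, and the following statements hold.

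(i) For all $t\ge0$, $(t,e(t))\in\mathcal T$, and hence $x(t)\in S_s$. The signals $x,u,\bar e,\hat X,P$ are bounded, and $\|\tilde W\|\rF^2\le2\bar\Psi/a$.

(ii) For all $T\ge0$,
\begin{equation}\label{var}
\mathrm{Var}_T(\hat W)\le\sqrt{\big(pa^3+(s+2pa^4)T\big)L(T)}+\frac{aL(T)}{\sqrt2\,\mu}.
\end{equation}
Consequently,
\begin{equation}\label{mean}
\mathcal V(\hat W)\le\sqrt{(s+2pa^4)\,\ell}+\frac{a\,\ell}{\sqrt2\,\mu},
\end{equation}
and the right-hand side is $\sqrt s\,\wdd+O(a)$ as $a\to0$.

(iii) If $\beta>0$, then $\inf_{t\ge0}h(t,e(t))>0$, and $\kappa$, $\Sigma^{-1}$, and $\dot{\hat W}$ are also bounded.
\end{theo}

\begin{proof}
On the domain where $(t,e)\in\mathcal T$, $P>0$, and $\Sigma>0$, the closed-loop vector field is measurable in time, locally bounded, and locally Lipschitz in the state. Thus there is a unique maximal solution in this domain, defined on some $[0,t_{\mathrm f})$. We work on this interval and show in Step 6 that $t_{\mathrm f}=\infty$.

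\emph{Step 1: The gain matrix.} Let $\Pi\triangleq J\mT PJ$, $\Pi_2\triangleq J_2\mT PJ_2$, and $b\triangleq J\mT P\phi$. Since $J\mT A=0$ and $JJ\mT\ge J_2J_2\mT$, \eqref{P} gives
\begin{align*}
\dot\Pi&=a^5\Pi+\mathrm{diag}(I_s,0)-\kappa^3bb\mT-a^2\Pi^2,\\
\dot\Pi_2&\le a^5\Pi_2-a^2\Pi_2^2 .
\end{align*}
The largest eigenvalue of $\Pi$ starts at $a^3$ and satisfies $\dot\lambda\le a^5\lambda+1-a^2\lambda^2$. The right-hand side is negative for $\lambda\ge2/a$. The largest eigenvalue of $\Pi_2$ starts at $a^3$ and satisfies $\dot\lambda\le a^2\lambda(a^3-\lambda)$. With \eqref{cs2}, we obtain
\begin{equation}\label{Pb}
\|\Pi\|\le2/a,\quad\|\Pi_2\|\le a^3,\quad\|J\mT PJ_2\|\le\sqrt2\,a .
\end{equation}
Taking the trace of the equation for $\Pi$ then yields
\begin{equation}\label{trace}
\mathcal R\triangleq\kappa^3\|b\|^2+a^2\|\Pi\|\rF^2\le s+2pa^4-\tfrac{d}{dt}\tr\Pi .
\end{equation}

\emph{Step 2: The energy function.} Let $\Psi\triangleq\tr(\tilde X\mT P^{-1}\tilde X)$, so that $\Psi(0)=\Psi_0$, and let $Y\triangleq J_1\mT P^{-1}\tilde X$. When $\Psi$ is differentiated along \eqref{P} and \eqref{Xt}, the terms containing $A$ cancel, and
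\begin{align*}
\dot\Psi={}&-a^5\Psi-\kappa^3\|\nu\|^2\\
&-\|Y\|\rF^2-2\tr(Y\mT\dot W_1)\\
&+a^2\|\tilde W\|\rF^2-2a^2\tr(\tilde W\mT\hat W)\\
&+2a^2\tr\big((\hat M-M)\Sigma^{-1}\big).
\end{align*}
The second line is at most $\|\dot W\|\rF^2$. The third equals $a^2(\|W\|\rF^2-\|\hat W\|\rF^2)$. The trace in the fourth equals $m-\tr(\sym(M)\Sigma^{-1})$, which is at most $m-\mu\tr\Sigma^{-1}$. With $\mathcal I\triangleq\kappa^3\|\nu\|^2+a^2\|\hat W\|\rF^2$, it follows that
\begin{equation}\label{energy}
\begin{split}
\dot\Psi+a^5\Psi&+\mathcal I+2a^2\mu\tr\Sigma^{-1}\\
&\le\|\dot W\|\rF^2+a^2(w^2+2m)\le\ell .
\end{split}
\end{equation}
Hence $\Psi\le\bar\Psi$. By \eqref{cs1} and \eqref{Pb}, $\|\tilde W\|\rF^2\le2\bar\Psi/a$.

\emph{Step 3: The variation.} From \eqref{Xh},
\begin{equation}\label{Wd}
\dot{\hat W}=-\kappa^3b\nu\mT-a^2\Pi\hat W-a^2J\mT PJ_2\Sigma^{-1}.
\end{equation}
Apply the Cauchy--Schwarz inequality to the first two terms together, and \eqref{Pb} to the third. This gives
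\begin{equation}\label{speed}
\|\dot{\hat W}\|\rF\le\sqrt{\mathcal R\,\mathcal I}+\sqrt2\,a^3\tr\Sigma^{-1}.
\end{equation}
For $T<t_{\mathrm f}$, integration of \eqref{trace} and \eqref{energy} shows that
\begin{gather*}
\int_0^T\mathcal R\,dt\le pa^3+(s+2pa^4)T,\\
\int_0^T\big(\mathcal I+2a^2\mu\tr\Sigma^{-1}\big)dt\le L(T).
\end{gather*}
Integrating \eqref{speed} and using the Cauchy--Schwarz inequality in time proves \eqref{var} for these $T$.

Below, $C$ denotes finite constants that may depend on the system, on $h$ and $a$, and on the initial data. They do not depend on the subinterval of $[0,t_{\mathrm f})$ under consideration or on the number $\kappa_0$ introduced in Step 4. Since $\Psi$ and $\Pi$ are bounded, the same integrations over any interval of length at most one give
\begin{equation}\label{loc}
\int\big(\kappa^3\|\nu\|^2+\tr\Sigma^{-1}+\|\dot{\hat W}\|\rF\big)dt\le C .
\end{equation}
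The signals $e$, $x\rr$, $c$, and $\hat W$ are bounded. Therefore so are $x,\sigma,u,\eta,z,\bar e$, and $\dot e$.

\emph{Step 4: A large gain makes $\eta$ small on average.} Let $0\le t_1-t_0\le1$, and suppose that $\kappa\ge\kappa_0\ge1$ on $[t_0,t_1]$. We claim that every Lipschitz $v:[t_0,t_1]\to\IR^m$ with $\|v\|\le1$ and $\|\dot v\|\le1$ satisfies
\begin{equation}\label{weak}
\Big|\int_{t_0}^{t_1}v\mT\eta\,dt\Big|\le C\kappa_0^{-1/4}.
\end{equation}

Let $q\triangleq\phi\mT P\phi>0$. We have $\dot\phi+A\mT\phi=-\phi+J\sigma_\eta$, where $\sigma_\eta\triangleq[\sigma\rp\mT,(\un+\eta)\mT]\mT$ is bounded. Also, $J_1\mT\phi=0$, and $\|b\|^2\le2q/a$ by \eqref{cs2}. Thus
\begin{equation}\label{q}
\begin{split}
\dot q&=(a^5-2)q+2\sigma_\eta\mT b-\kappa^3q^2-a^2\|b\|^2\\
&\le2C_1\sqrt q-\kappa^3q^2
\end{split}
\end{equation}
on $[0,t_{\mathrm f})$, for a constant $C_1>0$. As $\kappa\ge1$, $q$ is bounded. By \eqref{cs1}, $\|\nu\|^2\le q\bar\Psi$. Hence $\hat\xi=\nu+\hat Mz$ and $\iota\mT P\iota\le2q+2z\mT\Pi_2z$ are bounded, and so are $\hat X$ and $P$.

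Now let $y(\tau)\triangleq\kappa_0\sqrt{q(t_0+\tau/\kappa_0)}$ for $0\le\tau\le\kappa_0(t_1-t_0)$. By \eqref{q}, $dy/d\tau\le C_1-y^3/2$. While $y^3\ge4C_1$, this implies $d(y^{-2})/d\tau\ge1/2$. Once $y^3\le4C_1$, it remains so. Therefore $y\le\max\{(4C_1)^{1/3},\sqrt2\}$ for $\tau\ge1$.

The times before $t_0+1/\kappa_0$ contribute at most $C/\kappa_0$ to \eqref{weak}. It remains to treat $\mathcal J\triangleq[t_0+1/\kappa_0,t_1]$, if this interval is nonempty. On $\mathcal J$,
\begin{equation}\label{small}
\sqrt q+\|b\|+\|\nu\|\le\frac{C}{\kappa_0},\qquad
\int_{\mathcal J}\kappa^3q^2dt\le\frac{C}{\kappa_0},
\end{equation}
where the second bound follows by integrating \eqref{q}. Differentiating $\nu=\hat X\mT\phi$ gives
\begin{align*}
\hat M\eta&=-\dot\nu-\zeta,\\
\zeta&\triangleq\nu+\kappa^3q\nu+a^2\hat W\mT b+a^2\Sigma^{-1}J_2\mT P\phi .
\end{align*}
Here $\|J_2\mT P\phi\|\le\|b\|$, and
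\[
\int_{\mathcal J}\kappa^3q\|\nu\|\,dt\le\Big(\int_{\mathcal J}\kappa^3q^2dt\int_{\mathcal J}\kappa^3\|\nu\|^2dt\Big)^{1/2}.
\]
So \eqref{loc} and \eqref{small} give $\int_{\mathcal J}\|\zeta\|\,dt\le C\kappa_0^{-1/2}$.

No pointwise bound on $\hat M^{-1}$ is available yet, so we regularize it. For $\rho\in(0,1]$, let $N\triangleq(\hat M+\rho I_m)^{-1}$. Then
\[
\|N\|\le\frac1{\lambda_{\min}(\Sigma)+\rho}\le\min\{\rho^{-1},\ \tr\Sigma^{-1}\},
\]
and $\|\dot N\|\le\rho^{-2}\|\dot{\hat W}\|\rF$. Moreover,
\[
\eta=-N\dot\nu-N\zeta+\rho N\eta .
\]
Multiply by $v\mT$, integrate over $\mathcal J$, and integrate the first term by parts. By \eqref{loc} and \eqref{small}, the three terms are bounded in absolute value by $C\kappa_0^{-1}\rho^{-2}$, $C\kappa_0^{-1/2}\rho^{-1}$, and $C\rho$, respectively. The choice $\rho=\kappa_0^{-1/4}$ proves \eqref{weak}.

\emph{Step 5: Safety.} Write $h(t)$ for $h(t,e(t))$. By \eqref{err} and \eqref{bar},
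\[
\dot h\ge-\alpha h+\beta+\nabla h\mT D\eta .
\]
Suppose that $0\le t_1-t_0\le1$ and $h\le\bar h\le1$ on $[t_0,t_1]$. The function $\exp(-\alpha(t_1-t))D\mT\nabla h(t,e(t))$ and its derivative are bounded by a constant $C$, by Assumption \ref{a3} and the bound on $\dot e$. Variation of constants and \eqref{weak} with $\kappa_0=\bar h^{-5}$ give
\begin{equation}\label{hh}
h(t_1)\ge2c_0\big(h(t_0)+\beta(t_1-t_0)\big)-C_2\bar h^{5/4},
\end{equation}
where $c_0\triangleq\exp(-\alpha)/2$ and $C_2$ is independent of $t_0,t_1,\bar h$. Fix $h_*\in(0,1]$ with $C_2h_*^{1/4}\le c_0$.

Let $t\le t_1\le t+1$ and $\bar h=\min\{h(t),h_*\}$. If $h(t_1)<\bar h$, apply \eqref{hh} from the last time $t_0\in[t,t_1]$ at which $h=\bar h$. This gives $h(t_1)\ge c_0\bar h$, which also holds if $h(t_1)\ge\bar h$. By induction over unit intervals,
\begin{equation}\label{hlow}
h(t)\ge c_0^{\lceil t\rceil}\min\{h(0),h_*\},\qquad0\le t<t_{\mathrm f}.
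\end{equation}

If $\beta>0$, take instead $\bar h=\min\{h(0),h_*,\beta\}$, and suppose that $h(t_1)<\bar h$. Either there is a last time $t_0\in[\max\{0,t_1-1\},t_1]$ with $h(t_0)=\bar h$, or $t_1\ge1$ and $h<\bar h$ on $[t_0,t_1]$ with $t_0=t_1-1$. In both cases \eqref{hh} gives $h(t_1)\ge c_0\bar h$. Thus $h\ge c_0\bar h$ on $[0,t_{\mathrm f})$.

\emph{Step 6: Continuation.} Suppose that $t_{\mathrm f}<\infty$ or $\beta>0$. By Step 5, $\kappa$ is bounded on $[0,t_{\mathrm f})$. Every solution of $\dot\chi=A\chi$ is bounded, since $J\mT\chi$ is constant and $\iota\mT\chi$ obeys a stable scalar equation with bounded input. By \eqref{P},
\[
\tfrac d{dt}\chi\mT P^{-1}\chi\le-a^5\chi\mT P^{-1}\chi+\kappa^3(\phi\mT\chi)^2+a^2\|J\mT\chi\|^2 ,
\]
and hence
\begin{equation}\label{info}
\chi\mT P^{-1}\chi\le C\|\chi(0)\|^2 .
\end{equation}
For $\chi(0)=Jy_0$ with $\|y_0\|=1$, \eqref{cs1} gives $1=((Jy_0)\mT\chi)^2\le Cy_0\mT\Pi y_0$. Therefore $\Pi$ and its principal block $\Pi_2$ are uniformly positive definite. The last $m$ rows of \eqref{Wd} show that $\dot{\hat M}-a^2\Sigma^{-1}\Pi_2$ is bounded. Thus, for some $c_1>0$,
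\[
\tfrac d{dt}\log\det\Sigma=\tr(\Sigma^{-1}\dot{\hat M})\ge c_1\|\Sigma^{-1}\|\rF^2-C\|\Sigma^{-1}\|\rF .
\]
Since $\|\Sigma^{-1}\|\rF\ge(\det\Sigma)^{-1/m}$, this derivative is positive whenever $\det\Sigma$ is below a fixed positive level. So $\det\Sigma$ is bounded away from zero. As $\Sigma$ is bounded, $\Sigma^{-1}$ is bounded, and by \eqref{Wd} so is $\dot{\hat W}$.

If $t_{\mathrm f}<\infty$, the transition matrix of $A$ has a bounded inverse on $[0,t_{\mathrm f})$, so \eqref{info} also bounds $P^{-1}$. Together with \eqref{hlow}, these bounds confine the solution to a compact subset of its domain, which contradicts maximality. Hence $t_{\mathrm f}=\infty$. Statements (i) and (iii) and the bound \eqref{var} now follow. Finally, \eqref{mean} follows from \eqref{var} and $L(T)\le\Psi_0+\ell T$.
\end{proof}

\begin{rem}
In the setting of Remark \ref{rsource}, one may take $\epsilon(t)=\epsilon(0)\exp(-\alpha t/2)$. The error then converges exponentially even if the weights keep drifting, the input is bounded, and \eqref{var} is unchanged. In this case $\beta=0$ and the internal gain $\kappa$ is unbounded.
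\end{rem}

We next show that the factor $\sqrt s$ cannot be reduced. Fix the known system data, $\Lambda$, the initial state, and a class of weight signals. A \emph{safe update law} is any rule that assigns $\hat W(t)$, locally of bounded variation, from the history of $x$ on $[0,t]$, with the following property. For every weight signal in the class, the closed loop with \eqref{u} has a unique solution on each interval $[0,T]$, and this solution satisfies $\|e\|<\epsilon$. The rule may be discontinuous, may have unlimited memory, and may use $\Lambda$ and the bounds that define the class.

\begin{theo}\label{th2}
Let $s\ge1$, $w\rp,\wdd>0$, $\theta\in(0,1/3)$, and a constant $\epsilon\in(0,1/4]$ be given. There is a system with $n=m=1$, $D=\Lambda=1$, and $e_0=0$, satisfying the system hypotheses of Theorem \ref{th1} with $\beta>0$, for which the following holds. For every safe update law for the class $\|W\rp\|\le w\rp$, $\|\dot W\rp\|\le\wdd$, some weight signal in this class gives
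\[
\mathcal V(\hat W)\ge(1-3\theta)\sqrt s\,\wdd .
\]
\end{theo}

\begin{proof}
The weights will move together while they are hidden, and will then be revealed one at a time. Choose an integer $R\ge1/\theta$ and set
\[
\tau\triangleq\frac{w\rp}{R\wdd},\quad d\triangleq\frac{\wdd\tau}{\sqrt s},\quad
\tau'\triangleq\frac{\theta\tau}{2s},\quad\bar\sigma\triangleq\frac{(2+\tau')\epsilon}{\tau'\theta d}.
\]

Let $F$ be smooth, with $F(x)=j-x$ for $|x-j|\le1/4$ and $j=0,\dots,s$. For $j=1,\dots,s$, let $\sigma_{\mathrm pj}$ be smooth, equal to $\bar\sigma$ for $|x-j|\le1/4$, and zero for $|x-j|\ge1/2$. Let $\dot x\rr=c(t)$, where $x\rr$ is smooth with period $(1+\theta)\tau$. In each period, $x\rr$ first rests at $0$ for time $\tau$. It then rises monotonically, resting at each of $1,\dots,s$ for time $\tau'$, and finally returns to $0$. Take $\un=c-F(x)-e$. Then $g=-e$, and Assumption \ref{a3} holds with $h=\epsilon^2-e^2$, $\alpha=2$, and $\beta=2\epsilon^2$.

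We choose the weights at random. Let $r^k_j$ be independent fair signs, ordered lexicographically in $(k,j)$, and let $W\rp(0)=0$. During the rest at $0$ in period $k$, the weight $W_{\mathrm pj}$ moves linearly by $dr^k_j$. We call this a free step. The exception is that a weight at $\pm Rd$ moves inward by $d$. At all other times $W\rp$ is constant. Every realization satisfies $\|W\rp\|\le\sqrt sRd=w\rp$ and $\|\dot W\rp\|\le\wdd$.

Let $t^k_j$ be the end of the rest at $j$ in period $k$, with $t_0^k$ lying $\tau$ after the start of the period. During the rest at $j\ge1$, safety implies $\un=0$ and
\[
\dot e=-e+\bar\sigma(W_{\mathrm pj}-\hat W_j).
\]
Integrating and using $|e|<\epsilon$, we find that the average of $\hat W_j$ over this rest is within $\theta d$ of the current value of $W_{\mathrm pj}$.

From the start of period $k$ until $t^k_{j-1}$, safety implies $\sigma_{\mathrm pi}(x)=0$ for all $i\ge j$. By causality and uniqueness, $\hat W(t^k_{j-1})$ depends only on the signs that precede $r^k_j$. Subtract from $\hat W_j(t^k_{j-1})$ the value of $W_{\mathrm pj}$ at the start of period $k$, and let $y^k_j$ be this difference clipped to $[-d,d]$. For a free step, the variation of $\hat W$ on $[t^k_{j-1},t^k_j]$ is at least
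\[
|dr^k_j-y^k_j|-\theta d=(1-\theta)d-r^k_jy^k_j .
\]
These intervals do not overlap.

The terms $r^k_jy^k_j$, set to zero for steps that are not free, are bounded martingale differences. Their averages therefore tend to zero almost surely. Each $W_{\mathrm pj}/d$, sampled once per period, is a reflecting random walk on $\{-R,\dots,R\}$, whose stationary law gives the two endpoints total mass $1/(2R)$. By the ergodic theorem for finite irreducible Markov chains, the fraction of free steps tends almost surely to $1-1/(2R)\ge1-\theta$. Hence almost every realization satisfies
\[
\mathcal V(\hat W)\ge\frac{(1-\theta)^2sd}{(1+\theta)\tau}\ge(1-3\theta)\sqrt s\,\wdd .\qedhere
\]
\end{proof}

\begin{rem}
The peak speed, unlike the mean speed, cannot be bounded independently of $\epsilon$. Consider $\dot e=-e+W\rp-\hat W_1$ with $e_0=0$ and a constant $W\rp=\pm w\rp$, where $w\rp>\epsilon$. Suppose that $|\dot{\hat W}_1|\le K$ and $|e|<\epsilon$. For one of the two signs, $|e(t)|\ge(w\rp-\epsilon)t-Kt^2/2$. Thus $K\ge(w\rp-\epsilon)^2/(2\epsilon)$.
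\end{rem}

\begin{rem}
Safety holds for every $a\in(0,1]$. The value $\sqrt s\,\wdd$ is the limit of \eqref{mean} as $a\to0$, and we do not claim that a fixed $a$ attains it. A smaller $a$ enlarges the bound on $\tilde W$ and the initial term $\Psi_0$ in \eqref{var}.
\end{rem}

\section{Illustrative Example}\label{sec:ex}
We compare the two update laws on a system for which the law of \cite{agp} has an explicit solution. Fix $\wdd>0$, a constant $\epsilon\le1/2$, and an adaptation rate $\gamma>0$. Let $n=m=3$, $s=2$, $D=\Lambda=I_3$, $F(x)=-x$, and $\sigma\rp(x)=[x_2,x_3]\mT$. The reference model is the oscillator
\[
F\rr(x\rr)=[0,-\omega x_{\mathrm r3},\omega x_{\mathrm r2}]\mT,\quad x\rr=[0,\cos\omega t,\sin\omega t]\mT .
\]
The nominal law $\un=F\rr(x\rr)+x\rr$ gives $g=-e$, and we take $V=\|e\|^2$. Let $W^\circ\triangleq[0,-I_3]\mT$, and suppose that the projection in \cite{agp} is inactive within Frobenius distance $1/2$ of $W^\circ$. In that region the law of \cite{agp} is
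\begin{equation}\label{old}
\dot{\hat W}=\frac{2\gamma\epsilon^2}{(\epsilon^2-\|e\|^2)^2}\,\sigma e\mT .
\end{equation}

By the intermediate value theorem, some $e_*\in(0,\epsilon)$ satisfies
\begin{equation}\label{estar}
\frac{2\gamma\epsilon^2e_*}{(\epsilon^2-e_*^2)^2}=\frac{\wdd}{2\sqrt{2e_*^2+\wdd^2}} .
\end{equation}
Set $\omega=\wdd/e_*$ and $W\rp=e_*[\cos\omega t,\sin\omega t]\mT[1,0,0]$. Then $\|\dot W\|\rF=\wdd$ and $\|W-W^\circ\|\rF<1/2$. When $e_2=e_3=0$, the regressor is $\sigma=\sigma_{\mathrm c}\cos\omega t+\sigma_{\mathrm s}\sin\omega t$, where
\[
\sigma_{\mathrm c}=[1,0,0,1,\omega]\mT,\qquad\sigma_{\mathrm s}=[0,1,0,-\omega,1]\mT
\]
are orthogonal and have norm $\varrho\triangleq\sqrt{2+\omega^2}$. Consider $e\equiv[e_*,0,0]\mT$ and
\[
\hat W=W^\circ+\frac1{2\varrho}\big(\sigma_{\mathrm c}\sin\omega t-\sigma_{\mathrm s}\cos\omega t\big)[1,0,0].
\]
Since $(\hat W-W^\circ)\mT\sigma=0$, we have $u=\un$ and $\dot e=-e+\delta=0$. Also, $\dot{\hat W}=(\omega/2\varrho)\,\sigma[1,0,0]$, which agrees with \eqref{old} by \eqref{estar}. This pair is therefore a closed-loop solution, and
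\[
\mathcal V(\hat W)=\omega/2>\wdd/(2\epsilon).
\]
So no choice of $\gamma$, even one that depends on $\epsilon$ and $\wdd$, bounds the worst-case mean speed of \eqref{old} uniformly in $\epsilon$.

Theorem \ref{th1} applies to the same system with the same $e_0$ and $\hat W_0$, since $\Sigma(0)\ge I_3/2$. Here $p=5$ and $\mu=1$, and we may take $w=2$. For $\wdd=1$ and $a=0.1$, \eqref{mean} gives $\mathcal V(\hat W)<1.57$ for every $\epsilon\le1/2$. At $\epsilon=10^{-3}$, the mean speed under \eqref{old} exceeds $500$.

\section{Conclusion}
For nonlinear systems with matched, linearly parameterized, time-varying uncertainty, we gave a finite-dimensional update law that enforces a performance tube certified for the nominal closed loop. The law needs no uncertainty bounds and no excitation. Its bound on the total variation of the estimates is unaffected by tightening the tube, and its guaranteed mean speed approaches the worst-case optimum $\sqrt s\,\wdd$. The analysis assumes exact state measurements and a constant control effectiveness matrix. Measurement noise and actuator dynamics are left for future work.

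\end{document}
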